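# The Price of Not Knowing the Attack Model in Online Defense Against Reward Poisoning

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study repeated reward poisoning by an attacker that enforces a target policy at minimum cost. Existing defenses invert the attacker's optimization problem, so they must be told its cost function. We ask how much of their worst-case guarantee is lost when the cost is fixed but unknown. For quadratic costs on $d$ state-action pairs, the minimax total loss is $\Theta(d^3)$, however long the interaction lasts. More precisely, it grows as $d^2\log\kappa$ with the condition number $\kappa$ of the cost and then saturates. For arbitrary norms, it is bounded when $d\le3$, and it is $\Theta(T^{(d-4)/(d-2)})$ over $T$ rounds when $d\ge5$. One algorithm attains these rates in every MDP, against adversarial rewards and adaptive attack parameters, and the lower bounds already hold in bandits. We also prove two limits on such defenses. A benchmark that exploits the exact range of the rewards forces linear regret, although any positive slack in the range restores bounded regret. Finally, a polynomial-time defense with regret $\mathrm{poly}(d)\,T^{1-\Omega(1)}$ would break a standard lattice assumption.

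## 1 INTRODUCTION

A reward-poisoning attacker edits the rewards of an MDP so that a policy of its choice becomes optimal (Rakhsha et al., 2021). If the edit is as cheap as possible, the poisoned reward carries information about the true one. Banihashem et al. (2023) turn this into a defense: it finds all rewards that could have produced the observed one, and plays the policy with the best worst-case score over them. That score is a guarantee on the true performance.

Nika et al. (2023) place this defense in a repeated game and learn its hyperparameter online. Their defender is given the attack model. They also define *second type* defenses, which see the poisoned reward and all past true rewards but not the model. They prove linear regret for these defenses and conclude that the model must be known. Their proof, however, lets the attacker switch between models throughout the game.

This leaves out an attacker that simply has one cost function and keeps it private. How expensive it is to tamper with different rewards, separately or together, is something a defender will rarely know. We therefore ask: *if the cost is fixed but unknown, how much of the informed defender's guarantee must be given up?*

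The difficulty is that feedback is one-sided. A candidate cost that promises too much can be refuted by a true reward. One that promises too little may never be refuted, and following it loses score in every round. Moreover, adversarial rewards need never identify the cost.

### 1.1 Our Contributions

- We propose the *Chained-Promise Defense* (CPD), a second type defense. Its regret against the informed guarantee is bounded by an entropy sum over the class of costs, with no $\sqrt T$ term (Theorem 1).
- For quadratic costs of condition number at most $\kappa\in[d^7,\infty]$, we show that the minimax regret is $\Theta(\min\{T,\ d^2\log\kappa,\ d^3\})$ (Theorem 2). Thus a model with $O(d^2)$ parameters has a cubic price.
- We show that, if the attacker switches between quadratic costs, sublinear regret is possible in general exactly when the number of switches is $o(T)$ (Corollary 1).
- For arbitrary norms we determine the exponent of $T$ in every dimension (Theorem 3).
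- We prove that neither a benchmark with exact range information nor a polynomial running time is attainable, the latter under a lattice assumption (Propositions 1 and 2). The first of these results gives linear relative regret, in the sense of Nika et al. (2023), against a single fixed attack model.

### 1.2 Other Related Work

**Unknown attack costs.** Banihashem et al. (2023) show that knowledge of the cost is critical in the one-shot defense problem. Rosenfeld and Rosenfeld (2023) study unknown costs in one-shot strategic classification. Online inverse linear optimization admits horizon-free regret (see Cai et al., 2026), but there the learner imitates an optimizer with an unknown linear objective. Our learner sees the optimizer's output and is scored on its hidden input.

**Learning with set-valued hypotheses.** Competing with the maximin value of the true hypothesis is the criterion of Kosoy (2024), Appel and Kosoy (2025), and Kosoy and Pathak (2026). Opportunistic approachability has a similar aim (see Marinov et al., 2026). These works treat other protocols, and their general regret bounds are of order $\sqrt T$ or larger. Kosoy (2025) shows that one-sided feedback can force $|\mathcal H|-1$ prediction mistakes on a finite class $\mathcal H$, so halving arguments are not automatically available.

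**Multi-scale potentials.** Liu et al. (2021) use multi-scale potentials in contextual search. Doron-Arad et al. (2026) bound the loss of realizable regression by an entropy integral. Theorem 1 has the same form as their bound, but applies when the quantity to be matched is never observed. At a single scale, CPD is close to optimistic exponential weights (Steinhardt and Liang, 2014). Multi-scale entropy regularizers appear in Bubeck et al. (2018), and hypotheses that promise rewards in Oesterheld et al. (2023). Our cubic lower bound combines a new embedding with the binary-search idea behind mistake bounds for halfspaces on the cube (Maass and Turán, 1994).

## 2 PROBLEM SETUP

This section defines the attack, the protocol and the benchmark.

### 2.1 Preliminaries

Fix a finite ergodic discounted MDP with known dynamics and $|A|\ge2$, and let $d=|S||A|$. The score of a policy is $\rho(\pi,R)=\langle\psi^\pi,R\rangle$, where $\psi^\pi$ is its normalized occupancy measure. These measures form a polytope $\Psi$ of probability vectors, and we identify policies with points of $\Psi$. In a $d$-armed bandit, $\Psi$ is the whole simplex.

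Let $\pi_\dagger$ be the deterministic target policy. For $i=(s,a)$ with $a\ne\pi_\dagger(s)$, let $\pi_i$ play $a$ in $s$ and follow $\pi_\dagger$ elsewhere, and put $g_i=\psi^{\pi_i}-\psi^{\pi_\dagger}$. Given a norm $c$ on $\mathbb R^d$ and a parameter $\epsilon\ge0$, the attack is

$$\mathcal A_c(\overline R,\epsilon)=\operatorname*{arg\,min}_R\ \{c(\overline R-R):\ \langle g_i,R\rangle\le-\epsilon\ \text{ for all } i\}.\tag{P1}$$

The Euclidean norm gives the attack used by Nika et al. (2023). We call $c$ *quadratic* if $c(v)^2=v^\top Wv$ with $W\succ0$. In that case (P1) has a unique solution.

### 2.2 Interaction Between Attacker And Defender

The defender knows $\pi_\dagger$, a finite set $\mathcal E$ of attack parameters, and a class $\mathfrak C$ of norms containing $c$. Round $t$ proceeds as follows.

1. An adaptive adversary chooses $\overline R_t\in[0,1]^d$, $\epsilon_t\in\mathcal E$ and $\widehat R_t\in\mathcal A_c(\overline R_t,\epsilon_t)$.
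2. The defender sees $\widehat R_t$ and plays $\psi_t\in\Psi$.
3. It earns $\langle\psi_t,\overline R_t\rangle$ and then sees $\overline R_t$.

We assume $\|\widehat R_t-\overline R_t\|_\infty\le1$, which holds whenever the poisoned rewards also lie in $[0,1]$. Proposition 1 relaxes this assumption. There is no cumulative budget.

After seeing a poisoned reward $x$, a defender who knows $c$ can confine the true reward to

$$U_c(x)=\{R:\ \|R-x\|_\infty\le1,\ x\in\mathcal A_c(R,\epsilon)\text{ for some }\epsilon\in\mathcal E\}.$$

Let $f_c(\psi,x)=\inf_{R\in U_c(x)}\langle\psi,R\rangle$. The *informed guarantee* is $V_c(x)=\max_{\psi\in\Psi}f_c(\psi,x)$, and our regret is

$$Reg(T)=\mathbb E\sum_{t=1}^T\Big(V_c(\widehat R_t)-\langle\psi_t,\overline R_t\rangle\Big).\tag{1}$$

**Remark 1.** *Dropping the constraint $\|R-x\|_\infty\le1$ gives a value $V_c^\infty\le V_c$, the guarantee considered by Banihashem et al. (2023). The upper bounds of Section 3 hold against $V_c$, and the lower bounds hold even against $V_c^\infty$. Both are guaranteed scores, whereas the relative regret of Nika et al. (2023) uses the informed defender's realized score. Section 4 returns to this difference.*

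## 3 LEARNING THE ATTACK MODEL

We first describe CPD and then specialize it to quadratic costs and to arbitrary norms. Appendix A contains the pseudocode and Appendix B the proofs.

### 3.1 CPD For General Classes Of Costs

Define $\operatorname{dist}(c,c')=\sup|f_c(\psi,x)-f_{c'}(\psi,x)|$. The supremum is over $\psi\in\Psi$ and all $x$ that are feasible in (P1) for some $\epsilon\in\mathcal E$. Let $N(\delta)$ be the least number of cells in a partition of $\mathfrak C$ into sets of diameter at most $\delta$.

Given a depth $K$, CPD fixes such partitions $\mathcal P_k$ at scales $2^{-k}$ for $k=1,\dots,K$. Its hypothesis set $\mathcal H$ contains one cost from each cell of $\mathcal P_K$. In round $t$, each surviving hypothesis $h\in\mathcal H_t$ recommends its maximin policy $\psi_t(h)$ and *promises* the score $m_t(h)=V_h(\widehat R_t)-2^{-K}$. CPD chooses a distribution $\mu_t$ on $\mathcal H_t$ that maximizes

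$$J_t(\mu)=\sum_h\mu(h)\sum_{\tau\le t}m_\tau(h)+\sum_{k=1}^K2^{-k}H_k(\mu),\tag{2}$$

where $H_k(\mu)$ is the Shannon entropy of the distribution that $\mu$ induces on $\mathcal P_k$. It then plays

$$\psi_t=\sum_h\mu_t(h)\psi_t(h).\tag{3}$$

Weights depend on promised scores, so overly cautious hypotheses fade without being refuted. A promise broken by more than $2^{-k}$ refutes an entire cell of $\mathcal P_k$, and the entropy lost at that scale pays for the shortfall.

**Theorem 1.** *For every MDP, every class $\mathfrak C$ and every admissible sequence, CPD with depth $K$ satisfies*

$$Reg(T)\le3\cdot2^{-K}T+\sum_{k=1}^K2^{-k}\ln N(2^{-k}).$$

*If the infinite series converges, a single deterministic defense has regret at most its sum for all $T$.*

### 3.2 Quadratic Costs

Let $\mathfrak Q_\kappa$ be the class of quadratic costs whose matrix has condition number at most $\kappa$. Thus $\mathfrak Q_\infty$ contains all quadratic costs.

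**Theorem 2.** *(a) In every MDP, there is a defense for $\mathfrak Q_\kappa$ with*

$$Reg(T)=O\big(\min\{T,\ d^2\log(d\kappa),\ d^3\}\big).$$

*If $W$ lies in a known linear space of dimension $p$, there is a defense with regret $O(pd)$, for any conditioning.*

*(b) Let $d$ be sufficiently large, $\kappa\in[d^7,\infty]$ and $\mathcal E=\{1/4\}$. For every randomized defense in the $d$-armed bandit, some $c\in\mathfrak Q_\kappa$ and some fixed reward sequence give*

$$Reg(T)=\Omega\big(\min\{T,\ d^2\log\kappa,\ d^3\}\big).$$

*All constants are absolute.*

For example, an unknown tampering weight on each state-action pair costs $O(d^2)$ in total. The extra factor of $d$ per parameter arises because there are exponentially many sets of constraints that can bind in (P1). Through them, an adversary can make order $d$ bits of each matrix entry matter, one round at a time. Part (a) shows that further precision gains it nothing.

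**Corollary 1.** *Suppose the attacker changes its quadratic cost at most $M$ times, where $1\le M<T$ is known, and (1) uses the current cost. Then regret $O(Md^3+M\log(T/M))$ is attainable in every MDP. In the setting of Theorem 2(b) with $\kappa=\infty$, regret $\Omega(\min\{T,Md^3\})$ is unavoidable.*

### 3.3 Arbitrary Norms

We now assume only that the cost is a norm.

**Theorem 3.** *Let $\mathfrak C$ be the class of all norms. In every MDP there is a defense with*

$$Reg(T)=\begin{cases}O(1)&d\le3,\\ O(\log T)&d=4,\\ O_d\big(T^{(d-4)/(d-2)}\big)&d\ge5.\end{cases}$$

*In the $d$-armed bandit with $d\ge5$ and $\mathcal E=\{1/4\}$, every randomized defense has worst-case regret $\Omega_d(T^{(d-4)/(d-2)})$.*

**Remark 2.** *The lower bound uses a norm for which (P1) has ties. With one additional arm, the same bound holds on a sequence for which (P1) has a unique solution in every round.*

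## 4 CHARACTERIZATION OF UNATTAINABLE GUARANTEES

We next ask whether Theorem 2 survives a stronger benchmark or a limit on computation. Table 1 collects the rates, and Appendix C contains the proofs.

| Unknown cost | Benchmark | Worst-case regret for large $T$ |
|---|---|---|
| Quadratic, $\kappa\ge d^7$ | $V_c$ or $V_c^\infty$ | $\Theta(d^2\min\{d,\log\kappa\})$ |
| Any norm, $d\ge5$ | $V_c$ or $V_c^\infty$ | $\Theta_d(T^{(d-4)/(d-2)})$ |
| Quadratic | Range known up to $\xi>0$ | $O(d^3\log(2/\xi))$ |
| Quadratic | Range known exactly | $\Theta(T)$ |

Table 1: The price of not knowing the attack model.

**Exact Range Information.** Define $V_c^\xi$ like $V_c$, with the constraint $\|R-x\|_\infty\le1$ replaced by $R\in[-\xi,1+\xi]^d$. For a single attack parameter, $V_c^0$ is the value of the defense problem (P2) of Nika et al. (2023).

**Proposition 1.** *(a) Let $\xi\in(0,1]$, and assume only that $\|\widehat R_t-\overline R_t\|_\infty\le B$ for a known $B\ge1$. In every MDP, there is a defense for $\mathfrak Q_\infty$ with regret $O(d^3\log(2B/\xi))$ against $V_c^\xi$.*

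*(b) There is an absolute constant $\kappa_0$ such that, in the 4-armed bandit with $\mathcal E=\{1/4\}$, every randomized defense has regret at least $T/20$ against $V_c^0$ for some fixed $c\in\mathfrak Q_{\kappa_0}$ and some reward sequence.*

The realized score of the informed defense is at least $V_c^0$. Part (b) therefore gives linear relative regret for second type defenses without any change of attack model. Part (a) shows that the guarantee becomes attainable once the range has any slack.

**Efficient Defenses.** CPD maintains exponentially many hypotheses. Under a standard assumption, no polynomial-time method can replace it.

**Proposition 2.** *Suppose a randomized defense for the $d$-armed bandit with $\mathcal E=\{1/4\}$ runs in time $\mathrm{poly}(d,T)$ and has regret $\mathrm{poly}(d)\,T^{1-a}$ for $\mathfrak Q_\infty$, for some constant $a>0$. Then intersections of $m$ halfspaces on $\{0,1\}^m$ are PAC learnable in polynomial time.*

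Klivans and Sherstov (2009) prove that such a learner would give a polynomial-time solution to the $\tilde O(n^{1.5})$-unique shortest vector problem. In contrast, when $W$ is known, the informed defense is a linear program.

## 5 CONCLUSIONS AND FUTURE DIRECTIONS

A defender can recover the informed guarantee without being told a fixed attacker's cost. The total price is finite for quadratic costs and polynomial in $T$ for general norms. For quadratic costs, the main benefit of knowing the model is computational.

Several questions remain. We do not know whether the logarithm at $d=4$ in Theorem 3 is needed. Our lower bounds use bandits, so particular dynamics may allow better rates. Our hardness result uses non-diagonal costs, which leaves room for an efficient defense against diagonal ones. Finally, CPD observes past true rewards, and the rates under score-only feedback are open.

# Appendix

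## A ALGORITHMS

**Algorithm 1: CPD**

*Initialize:* $\mathcal H_1=\mathcal H$. *For* $t=1,2,\dots$:

1. Observe $\widehat R_t$.
2. For each $h\in\mathcal H_t$, choose $\psi_t(h)\in\arg\max_\psi f_h(\psi,\widehat R_t)$ and set $m_t(h)=V_h(\widehat R_t)-2^{-K}$.
3. Maximize (2), play (3), and observe $\overline R_t$.
4. Let $\mathcal H_{t+1}$ consist of those $h\in\mathcal H_t$ with $\langle\psi,\overline R_t\rangle\ge f_h(\psi,\widehat R_t)-2^{-K}$ for all $\psi\in\Psi$.

## B PROOFS OF RESULTS IN SECTION 3

We first describe the sets $U_c(x)$, extending the Euclidean description of Banihashem et al. (2023). For a set $F$ of constraints, let

$$\mathcal K_F(c)=\{v:\ \partial c(v)\cap\operatorname{cone}\{g_i:i\in F\}\ne\emptyset\}.$$

This is a cone containing $0$, possibly nonconvex, and $\mathcal K_\emptyset(c)=\{0\}$. A vector $v\neq 0$ belongs to it exactly when $v/c(v)$ maximizes some nonzero functional in $\operatorname{cone}\{g_i:i\in F\}$ over the unit ball. For a quadratic cost the condition reads

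$$Wv\in\operatorname{cone}\{g_i:i\in F\}.\tag{4}$$

The *margin* of $x$ is $\min_i(-\langle g_i,x\rangle)$. If the margin belongs to $\mathcal E$, let $F(x)$ be the set of minimizing indices. Otherwise let $F(x)=\emptyset$.

**Lemma 1.** *Let $x$ be feasible for some parameter in $\mathcal E$. Then $x\in\mathcal A_c(x+v,\epsilon)$ for some $\epsilon\in\mathcal E$ if and only if $v\in\mathcal K_{F(x)}(c)$. Hence $U_c(x)=x+(\mathcal K_{F(x)}(c)\cap[-1,1]^d)$.*

*Proof.* Suppose $x$ is feasible for $\epsilon$ with binding set $F$. The normal cone of the feasible polyhedron at $x$ is $\operatorname{cone}\{g_i:i\in F\}$. By first-order optimality, $x$ solves (P1) for $x+v$ exactly when $v\in\mathcal K_F(c)$. Finally, $F=F(x)$ if $\epsilon$ equals the margin, and $F=\emptyset$ if $\epsilon$ is smaller. □

### B.1 Proof Of Theorem 1

We isolate the potential argument, which is reused in Proposition 1.

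**Lemma 2.** *Let $\mathcal P_1,\dots,\mathcal P_K$ be partitions of a finite set $\mathcal H$, and let $\mathcal H=\mathcal H_1\supseteq\dots\supseteq\mathcal H_{T+1}\ni h^*$. Suppose the shortfalls $\Delta_t(h)=m_t(h)-\langle\psi_t(h),\overline R_t\rangle$ satisfy, for all $t$, $k$ and $h\in\mathcal H_t$:*

- *$\Delta_t(h)\le1$;*
- *if $\Delta_t(h)>2^{-k}$, then the $\mathcal P_k$-cell of $h$ is disjoint from $\mathcal H_{t+1}$.*

*Then the rule (2)–(3) gives*

$$\sum_{t=1}^T\big(m_t(h^*)-\langle\psi_t,\overline R_t\rangle\big)\le2^{-K}T+\sum_{k=1}^K2^{-k}\ln|\mathcal P_k|.$$

*Proof.* Let $\Phi_t$ be the maximum of $J_t$ over distributions on $\mathcal H_{t+1}$. Then $\Phi_0\le\sum_k2^{-k}\ln|\mathcal P_k|$ and $\Phi_T\ge\sum_tm_t(h^*)$.

Fix $t$. Let $D_k$ be the union of the $\mathcal P_k$-cells that are disjoint from $\mathcal H_{t+1}$, and put $Z=\sum_k2^{-k}\mu_t(D_k)$. Every real $\Delta\le1$ satisfies

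$$\Delta\le2^{-K}+\sum_{k=1}^K2^{-k}\mathbb 1\{\Delta>2^{-k}\}.$$

Applying this to $\Delta_t(h)$ and averaging over $\mu_t$ gives

$$\langle\mu_t,m_t\rangle-\langle\psi_t,\overline R_t\rangle\le2^{-K}+Z.\tag{5}$$

We next show that elimination lowers the potential by at least $Z$. Let $\nu$ attain $\Phi_t$, and let $\lambda\in(0,1)$. The function $\phi(p)=-p\ln p$ is concave and satisfies

$$\phi((1-\lambda)p)=(1-\lambda)\phi(p)+(1-\lambda)p\ln\tfrac1{1-\lambda}\ge(1-\lambda)\phi(p)+\lambda(1-\lambda)p.$$

Use this inequality on the cells in $D_k$, which have $\nu$-mass zero, and use concavity on the other cells. By optimality of $\mu_t$,

$$J_t(\mu_t)\ge J_t((1-\lambda)\mu_t+\lambda\nu)\ge(1-\lambda)J_t(\mu_t)+\lambda\Phi_t+\lambda(1-\lambda)Z.$$

Rearranging, dividing by $\lambda$ and letting $\lambda\to0$ yields $\Phi_t\le J_t(\mu_t)-Z$.

We also have $J_t(\mu_t)=J_{t-1}(\mu_t)+\langle\mu_t,m_t\rangle\le\Phi_{t-1}+\langle\mu_t,m_t\rangle$. With (5), this gives

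$$\Phi_t\le\Phi_{t-1}+\langle\psi_t,\overline R_t\rangle+2^{-K}.$$

Summing over $t$ proves the lemma. □

*Proof of Theorem 1.* Let $h^*$ represent the $\mathcal P_K$-cell of the true cost $c$. Since $\overline R_t\in U_c(\widehat R_t)$ and $\operatorname{dist}(c,h^*)\le2^{-K}$, the hypothesis $h^*$ always survives. Moreover, $m_t(h^*)\ge V_c(\widehat R_t)-2\cdot2^{-K}$.

For every $h$ we have $\widehat R_t\in U_h(\widehat R_t)$, so $\Delta_t(h)\le\langle\psi_t(h),\widehat R_t-\overline R_t\rangle\le1$. If $\Delta_t(h)>2^{-k}$ and $h'$ lies in the $\mathcal P_k$-cell of $h$, then

$$f_{h'}(\psi_t(h),\widehat R_t)-2^{-K}\ge m_t(h)-2^{-k}>\langle\psi_t(h),\overline R_t\rangle,$$

so $h'\notin\mathcal H_{t+1}$. Lemma 2 now gives the first claim.

For the second claim, view a deterministic defense as a point of the compact product space $\Psi^{\text{histories}}$. Take a cluster point of the depth-$K$ defenses as $K\to\infty$. Regret on any fixed finite sequence is continuous on this space, so the cluster point satisfies the limiting bound on every such sequence. □

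### B.2 Proof Of Theorem 2(a)

Playing $\pi_\dagger$, which is optimal under $\widehat R_t$, incurs regret at most $1$ per round. This gives the bound $T$. For the other bounds we estimate $N(\delta)$ at dyadic $\delta$ and apply Theorem 1.

*Bounded condition number.* Scaling $W$ does not change the attack, so assume its spectrum lies in $[1,\kappa]$. Let $W$ and $W'$ be two such matrices that differ by at most $\delta/(2d^2)$ in each entry. Take $v\in\mathcal K_F(W)\cap[-1,1]^d$. By (4), $v'=W'^{-1}Wv$ lies in $\mathcal K_F(W')$, and

$$\|v'-v\|_\infty\le\|(W-W')v\|_2\le\delta/2.$$

Scaling $v'$ back into the cube moves it by at most another $\delta/2$. Since policies are probability vectors, Lemma 1 and symmetry give $\operatorname{dist}(W,W')\le\delta$. Hence $\ln N(\delta)\le d^2\ln\lceil4d^2\kappa/\delta\rceil$, and the regret is $O(d^2\log(d\kappa))$.

*Arbitrary condition number.* Given a family of closed axis-parallel cubes, define the *type* of $W$ as the set of pairs $(F,Q)$ such that $\mathcal K_F(W)$ meets the cube $Q$.

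**Lemma 3.** *For a family of $n$ cubes, the positive definite matrices in a $p$-dimensional linear space have at most $\exp(O(p(d+\ln n)))$ types.*

*Proof.* By (4), the pair $(F,Q)$ belongs to the type exactly when the system

$$v\in Q,\qquad\alpha\ge0,\qquad Wv=\sum_{i\in F}\alpha_ig_i$$

is feasible. It consists of at most $5d$ inequalities in at most $2d$ unknowns. Its solution set contains no line, so it is nonempty exactly when some nonsingular square subsystem has a solution satisfying all the inequalities.

At such a basic solution, the slack of each inequality is, up to a fixed sign, a ratio of two minors of the augmented matrix. Feasibility is therefore determined by the signs of at most $2^{7d+1}$ minors. Only $d$ columns depend on $W$, and they do so affinely, so each minor is a polynomial of degree at most $d$ in $p$ variables.

Over all pairs $(F,Q)$, we obtain at most $r=n2^{8d+1}$ polynomials, and $r\ge p$. By Warren (1968), in the form given by Goldberg and Jerrum (1995), $r\ge p$ polynomials of degree at most $d$ in $p$ variables have at most $(8edr/p)^p$ sign patterns in $\{-,0,+\}^r$. □

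Tile $[-1,1]^d$ with $(2/\delta)^d$ cubes of side $\delta$. If two matrices have the same type, their sets $\mathcal K_F\cap[-1,1]^d$ are within $\ell_\infty$-Hausdorff distance $\delta$ for every $F$. Thus $\ln N(\delta)=O(pd\ln(2/\delta))$, and Theorem 1 gives regret $O(pd)$. Taking $p=d(d+1)/2$ gives $O(d^3)$. □

### B.3 Proof Of Theorem 2(b)

In all bandit constructions the target is arm $0$, so $g_a=\mathbf e_a-\mathbf e_0$.

We embed an intersection of halfspaces in a quadratic cost. Let

$$\ell_i(\beta)=a_{i0}+\sum_{j=1}^ma_{ij}\beta_j,\qquad i=1,\dots,n,$$

have coefficients in $[-1,1]$. Suppose that every negative value of an $\ell_i$ on $\{0,1\}^m$ is at most $-\omega$, where $\omega\in(0,1]$. Call $\beta\in\{0,1\}^m$ *accepted* if $\ell_i(\beta)\ge0$ for all $i$, and *rejected* otherwise.

The rewards in the next lemma do not depend on the $\ell_i$. As a result, exact real-valued feedback reveals only whether $\beta$ is accepted.

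**Lemma 4.** *Let $d\ge2+5m+2n$ and $\eta\in(0,1]$. There are vectors $x(\beta),r(\beta)\in[0,1]^d$, depending only on $d,m,n,\beta$, and a quadratic cost $c$ of condition number at most $180d^6/(\omega\eta)^2$, such that for all $\beta\in\{0,1\}^m$:*

1. *$x_0(\beta)=1$, $r_0(\beta)=1/2$, and all other coordinates of both vectors are at most $3/4$;*
2. *if $\beta$ is accepted, then $\mathcal A_c(r(\beta),1/4)=\{x(\beta)\}$ and $V_c^\infty(x(\beta))\ge3/4$;*
3. *if $\beta$ is rejected, then $V_c^\infty(x(\beta))\ge1-\eta$.*

*Proof.* Consider the following $2m+n$ linear forms in $y=(y_0,\dots,y_m)$:

$$y_j\ \text{ and }\ y_0-y_j\quad(1\le j\le m),\qquad a_{i0}y_0+\sum_ja_{ij}y_j\quad(1\le i\le n).$$

Besides arm $0$, we use a *safe* arm $1$ and $m$ *input* arms. For each form $\lambda_u$ we use a *constraint* arm $u$ and a *mirror* arm $u'$. Any remaining arms are padding.

For $v\in\mathbb R^d$, write $z_a=v_a-v_0$ for $a\neq0$. Let $y_0=z_1$, and let $y_j$ be the $z$-coordinate of the $j$th input arm.

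*The cost.* Put $L=d/(\omega\eta)$ and $c(v)^2=v_1^2+q(z)$, where

$$q(z)=\sum_u\Big[(z_u+z_{u'})^2+z_u^2+2Lz_u\lambda_u(y)\Big]+3L^2d^2\|y\|_2^2+\sum_{a\text{ padding}}z_a^2.$$

The matrix $\Gamma$ of the forms has operator norm at most $d$. Hence

$$\Big|2L\sum_uz_u\lambda_u(y)\Big|\le\tfrac12\sum_uz_u^2+2L^2d^2\|y\|_2^2.$$

Using $z_{u'}^2\le2(z_u+z_{u'})^2+2z_u^2$, we obtain $\frac16\|z\|_2^2\le q(z)\le5L^2d^2\|z\|_2^2$. The map $v\mapsto(v_1,z)$ and its inverse have squared Frobenius norms at most $2d$ and $3d$. So $W\succ0$, with condition number at most $180L^2d^4$, as claimed.

We have $Wv=v_1\mathbf e_1+\sum_{a\ne0}\alpha_ag_a$, where $\alpha=\frac12\nabla q(z)$. Explicitly,

$$\alpha_{u'}=z_u+z_{u'},\qquad\alpha_u=\alpha_{u'}+z_u+L\lambda_u(y),\qquad\alpha_y=3L^2d^2y+L\Gamma^\top(z_u)_u,$$

and $\alpha_a=z_a$ on padding arms. Since $\mathbf e_1$ and the $g_a$ form a basis, (4) becomes

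$$v\in\mathcal K_F(c)\iff v_1=0,\quad\alpha_a\ge0\ \ (a\in F),\quad\alpha_a=0\ \ (a\notin F\cup\{0\}).\tag{6}$$

*The rewards.* Let $u(j)$ be the constraint arm of the form $y_j$ if $\beta_j=0$, and of the form $y_0-y_j$ if $\beta_j=1$. Thus $\lambda_{u(j)}(y)=\pm(y_j-\beta_jy_0)$. Let $F$ consist of the safe arm, the input arms, and all constraint arms other than $u(1),\dots,u(m)$. Define $x(\beta)$ to be $1$ on arm $0$, $3/4$ on $F$, and $1/2$ elsewhere. Then $F(x(\beta))=F$.

Define $v(\beta)$ by $v_1=0$, $y=\frac12(1,\beta)$, and all other $z$-coordinates equal to zero. Put $r(\beta)=x(\beta)+v(\beta)$. The coordinates of $v(\beta)$ lie in $\{0,-1/2\}$, and $v_0(\beta)=-1/2$. This proves item 1.

*Accepted inputs.* At $v(\beta)$, the vector $\alpha$ vanishes on the mirror and padding arms, and $\alpha_y\ge0$. Also $\alpha_u=L\lambda_u(y)\ge0$, with equality for each $u(j)$. So $v(\beta)\in\mathcal K_F(c)$ by (6). Since $v_1=0$ throughout $\mathcal K_F(c)$, the safe arm guarantees $3/4$. This proves item 2.

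*Rejected inputs.* Suppose $\ell_i(\beta)\le-\omega$, and let $u$ be the corresponding constraint arm. Then

$$\lambda_u(y)=\ell_i(\beta)y_0+\sum_ja_{ij}(y_j-\beta_jy_0).$$

By (6), every $v\in\mathcal K_F(c)$ satisfies

$$z_u+L\lambda_u(y)\ge0,\qquad L\lambda_{u(j)}(y)=-z_{u(j)}=z_{u(j)'}.$$

Combining these relations gives

$$L|\ell_i(\beta)|\,y_0\le z_u+\sum_j\pm a_{ij}z_{u(j)},$$

with signs that do not depend on $v$. Rewrite each term with a negative coefficient using its mirror arm. We obtain a vector $w\ge0$ on the non-target arms such that $y_0\le\langle w,z\rangle$ throughout $\mathcal K_F(c)$, and $\|w\|_1\le(m+1)/(L\omega)\le\eta$.

Consider the policy $\psi=w+(1-\|w\|_1)\mathbf e_0$. On $\mathcal K_F(c)$ we have $v_0=-y_0$, so $\langle\psi,v\rangle=-y_0+\langle w,z\rangle\ge0$. Hence $\psi$ guarantees $\langle\psi,x(\beta)\rangle\ge1-\eta$. □

A *round with input $\beta$* has $\widehat R=x(\beta)$. Its true reward is $r(\beta)$ if $\beta$ is accepted, and $x(\beta)$ otherwise. Both cases are admissible.

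Suppose the defender puts mass $p$ on arm $0$. Its regret is at least $p/4$ on accepted inputs and at least $(1-p)/4-\eta$ on rejected ones. Let $\mathrm{err}$ be the error probability of guessing "rejected" with probability $p$. Then

$$\text{regret of the round}\ \ge\ \mathrm{err}/4-\eta.\tag{7}$$

*Proof of Theorem 2(b).* Set

$$n=\lfloor(d-2)/17\rfloor,\qquad b=\min\{n,\lfloor(\log_2\kappa)/28\rfloor\},\qquad m=2n+b,\qquad\eta=1/16.$$

Then $2+5m+2n\le d$. Draw independent fair bits $\theta_{ikl}$ for $i,k\le n$ and $l\le b$, and put $\theta_{ik}=\sum_l2^{-l}\theta_{ikl}$. For $\beta=(\beta^1,\beta^2,\beta^3)\in\{0,1\}^n\times\{0,1\}^n\times\{0,1\}^b$, define

$$\ell_i(\beta)=\beta^1_i-\sum_k\theta_{ik}\beta^2_k+\sum_l2^{-l}\beta^3_l-2^{-b}.$$

All values are multiples of $2^{-b}$, so we may take $\omega=2^{-b}$. The cost from Lemma 4 has condition number at most $46080\,d^64^b\le46080\,\kappa^{13/14}$. This is at most $\kappa$ when $d$ is large.

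Visit the triples $(i,k,l)$ in lexicographic order, using the input

$$\beta^1=\mathbf 1-\mathbf e_i,\qquad\beta^2=\mathbf e_k,\qquad\beta^3=(\theta_{ik1},\dots,\theta_{ik,l-1},1,0,\dots,0).$$

For $i'\ne i$ we have $\ell_{i'}(\beta)\ge1-\theta_{i'k}-2^{-b}\ge0$. Moreover, $\ell_i(\beta)\ge0$ exactly when $\theta_{ikl}=0$.

Everything the defender has seen before acting is a function of earlier bits, so $\mathbb E[\mathrm{err}]=1/2$. By (7), each of the first $\min\{T,n^2b\}$ rounds contributes at least $1/16$ in expectation.

In any remaining rounds take $\overline R=\widehat R=\mathbf e_0$. Then $V_c^\infty=1$ and the regret is nonnegative. Some realization of the bits therefore gives regret at least $\min\{T,n^2b\}/16$. □

### B.4 Proof Of Corollary 1

The proof of Theorem 1 applies unchanged when hypotheses are length-$T$ sequences of costs, with distance maximized over rounds. Sequences with at most $M$ changes can be partitioned into at most $(eT/M)^MN(\delta)^{M+1}$ cells of diameter at most $\delta$. Taking $K=\lceil\log_2T\rceil$ and using the estimate of $N(\delta)$ from B.2 gives the upper bound.

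For the lower bound, concatenate $M+1$ independent copies of the $n^2b$-round construction in B.3. Truncate the result at $T$, or pad it as before. □

### B.5 Proof Of Theorem 3

*Upper bound.* Let $G$ range over the $2d$ facets of $[-1,1]^d$, and let $C_{F,G}$ be the closed convex hull of $\mathcal K_F(c)\cap G$. Since $\mathcal K_F(c)$ is a cone, Lemma 1 gives

$$f_c(\psi,x)=\langle\psi,x\rangle+\min\Big\{0,\ \min_G\inf_{v\in C_{F(x),G}}\langle\psi,v\rangle\Big\}.$$

So $f_c$ is determined by at most $2d\cdot2^d$ sets. Each is either empty or a compact convex subset of a $(d-1)$-dimensional cube.

Bronshtein (1976) shows that, for $n\ge2$, the nonempty compact convex subsets of an $n$-dimensional cube have $\delta$-entropy $O_n(\delta^{-(n-1)/2})$ in the Hausdorff metric. For $n=1$ the entropy is $O(\log(2/\delta))$. Hence $\ln N(\delta)=O_d(\delta^{-(d-2)/2})$ for $d\ge3$, and it is logarithmic for $d=2$.

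The series in Theorem 1 therefore converges when $d\le3$. For $d\ge4$ we get

$$Reg(T)\le3\cdot2^{-K}T+O_d\Big(\sum_{k\le K}2^{k(d-4)/2}\Big).$$

Choosing $2^K\asymp T^{2/(d-2)}$ gives the stated rates.

*Lower bound.* Put $k=d-2$, $n=\lceil T^{1/k}\rceil$ and $h=1/(32kn)$. Choose distinct points $p_1,\dots,p_T$ from the grid

$$\Big\{\tfrac1{8k}+4hj:\ j=0,\dots,n-1\Big\}^k.$$

Let $u$ be the first unit vector of $\mathbb R^k$, and let $\sigma_t$ be independent uniform signs. Define $q_t=p_t-\sigma_thu$ and $s_t=p_t+\sigma_thu$. These points lie in $(0,\frac1{4k})^k$. They satisfy $\|s_t-q_\tau\|_2\ge2h$ for all $t$ and $\tau$, with equality when $t=\tau$.

Listing arm $0$, arm $1$ and then the other $k$ arms, set

$$\widehat R_t=\tfrac12\mathbf 1+\tfrac14(1,\,0,\,p_t-\mathbf 1),\qquad v_t=\tfrac18\|q_t\|_2^2\,\mathbf 1+\tfrac14(-1,\,0,\,\mathbf 1-q_t).$$

Then $\|v_t\|_\infty\le1$, $F(\widehat R_t)=\{1\}$, and

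$$\overline R_t:=\widehat R_t+v_t=\big(\tfrac12+\tfrac18\|q_t\|_2^2\big)\mathbf 1+\tfrac14(0,\,0,\,\sigma_thu)\in[0,1]^d.$$

Let the unit ball of $c$ be the convex hull of the points $\pm4v_t$ and the Euclidean ball of radius $1/2$. We have $\langle g_1,4v_t\rangle=1$ and $\|g_1\|_2/2<1$, so $g_1$ is maximized over the unit ball exactly on $\operatorname{conv}\{4v_t\}$. Thus $\mathcal K_{\{1\}}(c)=\operatorname{cone}\{v_1,\dots,v_T\}$, and the sequence is admissible.

Put $z_t=\langle\mathbf 1,s_t\rangle-\frac12\|s_t\|_2^2+2h^2$, which lies in $[0,\frac12]$. Then $\psi_t^*=(z_t,\,1-z_t-\langle\mathbf 1,s_t\rangle,\,s_t)$ is a policy, and

$$4\langle\psi_t^*,v_\tau\rangle=\tfrac12\|s_t-q_\tau\|_2^2-2h^2\ge0\quad\text{for all }\tau,$$

with equality when $\tau=t$. Consequently

$$V_c^\infty(\widehat R_t)\ge\langle\psi_t^*,\widehat R_t\rangle=\langle\psi_t^*,\overline R_t\rangle=\tfrac12+\tfrac18\|q_t\|_2^2+\tfrac14\sigma_th\langle u,p_t\rangle+\tfrac14h^2.$$

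The defender's policy in round $t$ is independent of $\sigma_t$, so its expected score is $\frac12+\frac18\mathbb E\|q_t\|_2^2$. The expected regret is therefore at least $Th^2/4=\Omega_d(T^{1-2/k})$. Some choice of signs attains this value. □

*Proof of Remark 2.* Add an arm $1'$ with poisoned reward $1/2$ and $v_{t,1'}=v_{t,1}-t/(8T)$. The binding set becomes $F=\{1,1'\}$. Let $Pv=(\langle g_1,v\rangle,\langle g_{1'},v\rangle)$, so that $\|P\|\le2$. The vectors $Pv_t=(\frac14,\frac14-\frac t{8T})$ have distinct directions.

Put $\hat v_t=v_t/\|Pv_t\|_2$. Let the unit ball be the convex hull of the points $\pm\hat v_t$ and the Euclidean ball of radius $1/10$. Both coordinates of $P\hat v_t$ are at least $1/\sqrt5>2/10$. Hence every nonzero functional in $\operatorname{cone}\{g_1,g_{1'}\}$ is maximized only within $\operatorname{conv}\{\hat v_t\}$, and $\mathcal K_F(c)\subseteq\operatorname{cone}\{v_t\}$.

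The functional $n_t=P^\top P\hat v_t$ lies in $\operatorname{cone}\{g_1,g_{1'}\}$ and has $\hat v_t$ as its unique maximizer. Every feasible $R$ satisfies $\langle n_t,\overline R_t-R\rangle\ge\langle n_t,v_t\rangle$. It follows that $\widehat R_t$ is the unique solution of (P1).

The policies $\psi_t^*$ keep their guarantees, and arm $1'$ is always worse than arm $1$. The regret calculation is unchanged. □

## C PROOFS OF RESULTS IN SECTION 4

### C.1 Proof Of Proposition 1

*(a)* Round $\xi$ down and $B$ up to powers of two, which only strengthens the claim. Let $K=\lceil\log_2(2T)\rceil$. At level $k\le K$, tile $[-B,B]^d$ with closed cubes of side $\xi2^{-k}$, and let $\mathcal P_k$ be the partition by type. By Lemma 3,

$$\ln|\mathcal P_k|=O\big(d^3(k+\log(2B/\xi))\big).$$

Let $\mathcal H$ contain one cost of each level-$K$ type. Write $v_t=\overline R_t-\widehat R_t$ and $F_t=F(\widehat R_t)$. Eliminate $h$ after round $t$ if $\mathcal K_{F_t}(h)$ misses some level-$K$ cube containing $v_t$. Define

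$$U_t(h)=\Big(\widehat R_t+\big(\mathcal K_{F_t}(h)\cap[-B,B]^d\big)\Big)\cap[-\tfrac\xi2,1+\tfrac\xi2]^d.$$

Let $\psi_t(h)$ be a maximin policy for $U_t(h)$, and let $m_t(h)$ be the smaller of its maximin value and $1$. If $U_t(h)$ is empty, use any policy and set $m_t(h)=1$. Play according to (2)–(3).

We check the conditions of Lemma 2. Shortfalls are at most $1$ because scores are nonnegative. Suppose some member of the $\mathcal P_k$-cell of $h$ survives round $t$. Its cone meets a level-$k$ cube containing $v_t$, and so does the cone of $h$. Since $\overline R_t\in[0,1]^d$, the set $U_t(h)$ then contains a point within $\xi2^{-k}$ of $\overline R_t$. Hence $\Delta_t(h)\le2^{-k}$.

The representative $h^*$ of the true cost is never eliminated. Each point of $U_t(h^*)$ is within $\xi2^{-K}$ of a point of $(\widehat R_t+\mathcal K_{F_t}(c))\cap[-\xi,1+\xi]^d$. Also $V_c^\xi(\widehat R_t)\le1$, because $\overline R_t$ belongs to that set. Therefore $m_t(h^*)\ge V_c^\xi(\widehat R_t)-2^{-K}$, and Lemma 2 gives the bound.

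*(b)* Use arms $0,1,2,3$ and write $z_a=v_a-v_0$. For $\tau\in[0,1]$, let

$$c_\tau(v)^2=v_1^2+2z_1^2+(z_2-(1+\tau)z_1)^2+(z_2+z_3-2z_1)^2.$$

These forms are positive definite, and by compactness their condition numbers are bounded by a constant $\kappa_0$. Differentiating as in (6) shows that $v\in\mathcal K_{\{1,2\}}(c_\tau)$ exactly when

$$v_1=0,\qquad v_2+v_3=0,\qquad0\le v_2+\tau v_0\le-\frac{2v_0}{1+\tau}.\tag{8}$$

Let $x=(1,\frac34,\frac34,\zeta)$ with $0<\zeta\le1/64$, so that $F(x)=\{1,2\}$. We use $\widehat R=x$ in two cases.

- If $\tau\le\zeta$, then $v=(-\frac12,0,\zeta,-\zeta)$ satisfies (8). We take $\overline R=x+v\in[0,1]^4$. Arm $1$ shows that $V^0_{c_\tau}(x)\ge3/4$.
- If $\tau\ge8\zeta$, we take $\overline R=x$. Any $v$ satisfying (8) with $x+v\ge0$ has $-\tau v_0\le v_2=-v_3\le\zeta$. Thus $v_0\ge-1/8$, and arm $0$ shows that $V^0_{c_\tau}(x)\ge7/8$.

Draw a uniform $T$-bit integer $Y$ and set $\tau=64^{-Y}/8$. In round $t$, let $q_t$ be the $T$-bit integer consisting of the leading $t-1$ bits of $Y$, then a one, then zeros. Use $\zeta=64^{-q_t}$.

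If the $t$th bit of $Y$ is one, then $Y\ge q_t$ and the first case applies. Otherwise $Y\le q_t-1$ and the second case applies. Given the defender's observations, the two cases are equally likely. The expected benchmark is thus at least $13/16$, while every arm has expected reward at most $3/4+1/128$. The expected regret is at least $7T/128>T/20$, and some value of $Y$ attains it. □

### C.2 Proof Of Proposition 2

After scaling, any $m$ halfspaces on $\{0,1\}^m$ satisfy the assumptions of Lemma 4 for some $\omega>0$. Apply the lemma with $n=m$, $d=7m+2$ and $\eta=1/T$.

Given $T$ independent labeled examples, run the defense on the corresponding rounds. The rewards of each round are computable in polynomial time from the example and its label, so the simulation never needs the cost or the halfspaces. By (7),

$$\mathbb E\sum_t\mathrm{err}_t\le4(Reg(T)+1).$$

Choose $t$ uniformly from $\{1,\dots,T\}$, and freeze the defense's random bits and its state before round $t$. Classify a new $\beta$ as rejected when the frozen defense, shown $x(\beta)$, puts mass at least $1/2$ on arm $0$.

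Thresholding at most doubles the error, and the $t$th example is independent of the frozen state. The expected generalization error is therefore at most

$$8(Reg(T)+1)/T\le\mathrm{poly}(m)\,T^{-\min\{a,1\}}.$$

By Markov's inequality, some $T=\mathrm{poly}(m,1/\varepsilon,1/\delta)$ gives error at most $\varepsilon$ with probability at least $1-\delta$. The classifier can be evaluated in polynomial time, so this is a polynomial-time PAC learner. □
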